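# Logarithmic Noise Makes Lipschitz Supervision Tractable for Rapidly Mixing Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In weakly supervised learning, a simple model generates a latent variable $z$, and we see only the $k$ outputs $F(z)$ of a complicated program. Relaxing the supervision makes inference over $z$ easier, but existing general-purpose guarantees require the relaxation to weaken polynomially with $k$. We show that logarithmic weakening is enough under two conditions: the model has a reversible Markov chain with spectral gap $\gamma$, and $F$ is Lipschitz with respect to that chain, with squared constant $\Lambda$. Suppose that labels pass through Gaussian or bit-flip noise of effective variance

$$\sigma^2\ge C\Lambda\big(\mathcal D+\log(2k/\gamma\epsilon)\big),$$

where $\mathcal D$ is the Rényi divergence of the noisy labels from the model's prediction. Then an annealed Markov chain samples the posterior in polynomial time, with total variation error $\epsilon$ on average over the noisy label. It treats $F$ as a black box and needs no factor graph, convexity or random design. In particular, the posterior of $z\sim N(0,I_n)$ given $F(z)+\sigma g$ can be sampled in this sense for every $L$-Lipschitz $F$, once $\sigma^2\ge CL^2\log(2nk/\epsilon)$. For Gaussian noise and general models, unconditional query lower bounds show that both terms in our condition are necessary up to constants.

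## 1 Introduction

Suppose that a model chooses a scene $z$ and we see only its rendering, or that it translates a sentence and we are told only which words it used. In both cases the model is easy to sample from and the map $F$ from $z$ to the label is easy to evaluate. The gradient of the likelihood, however, involves the posterior over $z$, and sampling that posterior means inverting $F$.

Steinhardt and Liang [20] proposed to relax the supervision, charging a penalty $\beta$ for each of $k$ constraints that $z$ violates. They sample the relaxed posterior by rejection, and they constrain the learner so that the acceptance rate stays high. This works for any $F$. But a model that typically violates $v$ constraints can then afford only $\beta\approx1/v$, up to logarithms, so large problems must be relaxed almost completely. This leaves a basic question: *how strong can black-box supervision be if inference is to remain tractable?*

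We answer this question in terms of the *sensitivity* $\Lambda$ of $F$, which measures how far $F$ moves when $z$ takes a small step. We read the relaxation as a noise channel and assume that the label has actually passed through it, either in nature or because the learner adds the noise. For bounded $\Lambda$ and a model whose chain has inverse-polynomial spectral gap, our results are as follows.

- If the model predicts the noisy labels correctly, inference is tractable up to $\beta\approx1/\sqrt{\log k}$ (Theorem 4.1). The noisy label can then carry order $k/\log k$ nats about $z$, in which case rejection and importance sampling from the model take nearly exponential time.
- For an arbitrary model and an arbitrary clean label, inference after adding noise is tractable up to $\beta\approx\min\{v^{-1/4},(\log k)^{-1/2}\}$ (Corollary 4.2).
- For the Gaussian relaxation, neither the logarithm nor the dependence on model accuracy can be improved in general (Theorem 4.4).

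A typical posterior here is far from the model, so standard perturbation bounds do not apply. We instead study all posteriors at once. On functions that are low-degree polynomials in the label, the posterior dynamics inherits the spectral gap of the model, and it leaves this class of functions very slowly.

## 2 Framework

An input $x$ gives rise to a latent $z$ in a finite set $\mathcal Z$, with law $p_\theta(z\mid x)\propto\exp(\theta^\top\phi(x,z))$. The clean label is $F(z)\in\mathbb R^k$. In the notation of [20], $F_j=\pi_j\circ f$. We usually fix $x$ and $\theta$ and write $p$ for the model. Apart from the gradient formula (5), our sampling results do not use the exponential form.

**Relaxations.** We consider two channels $q(y\mid z)$. The *binary* relaxation is that of [20], with $F(z),y\in\{\pm1\}^k$:

$$q(y\mid z)=\prod_{j=1}^k\frac{\exp(-\beta\,\mathbb I[y_j\ne F_j(z)])}{1+\exp(-\beta)},\qquad \sigma\stackrel{\rm def}{=}\frac1{\sinh(\beta/2)}.\tag{1}$$

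The *Gaussian* relaxation is $y=F(z)+\sigma g$ with $g\sim N(0,I_k)$.

The two can be put on the same scale. Let $\bar y=y\cosh(\beta/2)$ in the first case and $\bar y=y/\sigma$ in the second. Given $z$, the coordinates of $\bar y$ are independent, with variance one and mean $u(z)\stackrel{\rm def}{=}F(z)/\sigma$.

Write $q_\theta(y)=\sum_zp(z)q(y\mid z)$ for the model's law of the noisy label, and $\mu_y$ for the posterior. Write $q^*$ for the true law of the noisy label. We measure the model's error by the Rényi divergence

$$\mathcal D\stackrel{\rm def}{=}\log\mathbb E_{y\sim q_\theta}\big[(q^*(y)/q_\theta(y))^2\big].\tag{2}$$

**Sensitivity.** We assume that we can draw from $p$ and from a Markov kernel $K$ that is reversible for $p$. Let $\gamma\in(0,1]$ be a lower bound on its spectral gap. That is, for $z\sim p$, $z'\sim K(z,\cdot)$ and every function $h$,

$$\tfrac12\,\mathbb E[(h(z')-h(z))^2]\ge\gamma\operatorname{Var}_p[h].\tag{3}$$

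**Definition 2.1.** $F$ has *sensitivity* at most $\Lambda$ if, for all $z$ and all unit vectors $w\in\mathbb R^k$,

$$\max_{z':K(z,z')>0}|F(z')-F(z)|^2\le\Lambda,\qquad \sum_{z'}K(z,z')\langle w,F(z')-F(z)\rangle^2\le\gamma\Lambda.\tag{4}$$

The second condition is the discrete form of a bound on the squared operator norm of a Jacobian. Neither condition limits how many latent variables a constraint can depend on.

**Proposition 2.2.** *Let $z_1,\dots,z_n$ be independent, let $K$ resample a random coordinate, and let $F$ be binary. Suppose that changing one coordinate flips at most $\Delta$ constraints. Suppose also that, for some $s\ge1$ and all $z$ and $j$, we have $\sum_i\mathbb P[\text{resampling }z_i\text{ flips }F_j]\le s$. Then we may take $\gamma=1/n$ and $\Lambda=4\Delta s$.*

**Example 2.3 (unordered supervision).** Let $z$ be a sequence of independently chosen words, and let $F_j$ record whether word $j$ occurs. Every constraint can depend on every position. Nevertheless $\Delta=2$, and $s$ is the larger of $1$ and the greatest expected count of a word.

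**Example 2.4 (rendering).** Let $z$ be Gaussian and let $F$ be an $L$-Lipschitz renderer or neural network. After a fine discretization, $\Lambda=O(L^2)$ in every dimension (Corollary 4.3).

## 3 Analysis

We first check that noisy labels give a valid learning signal. We then prove the estimate on which our sampler rests.

### 3.1 Effect of noise on learning

The learner minimizes $\mathbb E[-\log q_\theta(y\mid x)]$ over noisy labels $y$. The gradient for one example is

$$\mathbb E_{z\sim p}[\phi(x,z)]-\mathbb E_{z\sim\mu_y}[\phi(x,z)].\tag{5}$$

A posterior sample with total variation error $\epsilon$ therefore estimates each coordinate of the gradient with bias at most $\epsilon$ times the range of that feature.

The following facts are standard. The first is the principle behind noisy approximate Bayesian computation [6, 9].

**Proposition 3.1.** *Fix $0<\sigma<\infty$.*

1. *If the model is well-specified, the population loss is minimized exactly by those $\theta$ that give the true conditional law of the clean label.*
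2. *For each $x$, the Fisher information of the noisy label is at least $J^\top J/(\sigma^2+\Lambda/2)$, where $J=\nabla_\theta\mathbb E_p[F]$.*

Thus we need not send $\beta$ to infinity to obtain consistency, and the information bound improves as $\sigma$ falls.

### 3.2 Effect of noise on mixing

Given $y$, consider the following step. Propose $z'\sim K(z,\cdot)$, and accept with probability

$$\min\Big\{1,\;R,\;\frac{1+R}4\Big\},\qquad R\stackrel{\rm def}{=}\frac{q(y\mid z')}{q(y\mid z)}.\tag{6}$$

This step is reversible for $\mu_y$. Let $P_t^y$ be the kernel that takes a Poisson number of steps, with mean $2t$.

**Theorem 3.2.** *Let $\ell\ge1$ be an integer with $\sigma^2\ge100\Lambda\ell$, and let $t=\ell/\gamma$. Draw $(z,y)$ from the model. Then for every $G:\mathcal Z\to[-1,1]$,*

$$\mathbb E\,\big|P_t^yG(z)-\mathbb E[G\mid y]\big|\le16\,t\,e^{-\ell/2}.\tag{7}$$

Neither $k$ nor $|\mathcal Z|$ appears in this bound. The posterior chain forgets any fixed observable at essentially the rate of the model's own chain, down to an exponentially small error.

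To see why, expand a function $\Phi(z,y)$ in polynomials of the noise $\bar y-u(z)$. Moving $z$ with $y$ held fixed shifts the noise. On polynomials of degree at most $\ell$, this shift perturbs (3) by a relative amount of order $\sqrt{\Lambda\ell}/\sigma$, whatever the dimension. Hence the only slow directions among these functions lie close to those whose coefficients do not depend on $z$.

There are exactly as many such directions as there are polynomials in $y$ alone. Those polynomials are constant under each posterior, so they account for all of the slow directions. It remains to show that the dynamics stays near low-degree functions for long enough, which we do with an exponentially weighted energy estimate.

## 4 Constraints for Efficient Inference

Rejection sampling accepts a draw from $p$ with probability $q_\theta(y)(1+e^{-\beta})^k$. Averaged over $y\sim q_\theta$, its expected number of draws is therefore $(1+\tanh(\beta/2))^k$, for every model. We replace it with the following procedure.

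> **Annealed sampler.** Draw $z\sim p$. For $j=1,\dots,k$, apply $P_t^{y_{1:j}}$, the kernel of Section 3.2 for the first $j$ coordinates of the label. Return $z$.

The sampler uses $2kt$ proposals in expectation, each with one evaluation of $F$. Let $\hat\mu_y$ be the law of its output. Below, $C$ and $c$ denote positive universal constants, and $\epsilon\in(0,1)$.

**Theorem 4.1 (tractability constraint).** *Let $F$ have sensitivity at most $\Lambda$. In the Gaussian case, assume also that $|F_j|\le\sigma$ for all $j$. Suppose that an integer $\ell$ satisfies*

$$C\Big(\mathcal D+\log\frac{2k}{\gamma\epsilon}\Big)\;\le\;\ell\;\le\;\frac{\sigma^2}{100\Lambda}.\tag{8}$$

*Then the annealed sampler with $t=\ell/\gamma$ satisfies $\mathbb E_{y\sim q^*}[\mathrm{TV}(\hat\mu_y,\mu_y)]\le\epsilon$.*

The bound on $|F_j|$ is a normalization. If $|F_j|\le B\sigma$, we can split each coordinate into $\lceil B^2\rceil$ weaker copies without changing $\Lambda$ or the posterior (Appendix C.2).

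Constraint (8) ties the strength of the supervision to the model's *excess* error, and $\mathcal D=0$ for a correct model however uncertain its predictions are. The next result replaces $\mathcal D$ with a quantity that the learner can estimate.

**Corollary 4.2 (arbitrary models and labels).** *Keep the assumptions on $F$ from Theorem 4.1. Fix any clean label $y^*$, and obtain $y$ by passing it through the channel. Let $m$ be a median of $|F(z)-y^*|^2$ under $p$. If*

$$\sigma^2\ge C\Big(\sqrt{\Lambda m}+\Lambda\log\frac{2k}{\gamma\epsilon}\Big),\tag{9}$$

*then the sampler attains expected error $\epsilon$ with $O\big(k\gamma^{-1}(m/\sigma^2+\log(2k/\gamma\epsilon))\big)$ expected proposals.*

For binary constraints, $m=4v$, where $v$ is the median number of violations. Since $\sigma\approx2/\beta$, the first term of (9) permits $\beta\approx(\Lambda v)^{-1/4}$.

**Corollary 4.3 (Lipschitz inverse problems).** *Let $F:\mathbb R^n\to\mathbb R^k$ be $L$-Lipschitz, and let $y=F(z)+\sigma g$ for independent standard Gaussian vectors $z$ and $g$. If $\sigma^2\ge CL^2\log(2nk/\epsilon)$, then the posterior can be sampled to expected total variation error $\epsilon$. The expected number of evaluations of $F$ and real arithmetic operations is $\mathrm{poly}(n,k,1/\epsilon)$.*

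Finally, we show that (8) has the right form. An algorithm now knows $p$, $K$, $\sigma$ and $y$, and has unlimited computation, but accesses $F$ only by evaluating it.

**Theorem 4.4 (both terms are necessary).** *Consider the Gaussian relaxation. Let $H$ be an integer, and let $1\le\sigma^2\le cH$. In each setting below there are a model and a kernel with the following property. Every algorithm that makes at most $\exp(cH^2/\sigma^2)$ evaluations has expected total variation error at least $1/4$ on some instance with $\Lambda\le18$ and $|F_j|\le1$.*

1. *The model is correct, so $\mathcal D=0$. Here $k=2^HH^2$ and $\gamma=2^{-H}/18$.*
2. *The label is a noisy copy of a fixed output of $F$, and $\mathcal D\le H^2/\sigma^2+\log2$. Here $k=H^2$ and $\gamma=1/18$.*

In the first setting, $\sigma^2=o(\log k)$ forces a superpolynomial number of evaluations. In the second, take $\sigma^2=cH$. Then $\sigma^2$ is far above $\log k$ and $\mathcal D=O(\sigma^2)$, yet $\exp(\Omega(\sqrt k))$ evaluations are needed.

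## 5 Related Work and Discussion

The relaxation (1), and the idea of constraining a learner so that inference stays efficient, are due to Steinhardt and Liang [20]. Adding matched noise to the data comes from approximate Bayesian computation [6, 9], and introducing observations one at a time is data tempering [4]. Raghunathan et al. [17] take a different route and avoid inference through moment equations.

For black-box $F$, the guarantees we know of treat the posterior as a small perturbation of the model. Importance sampling needs a number of draws exponential in the divergence between the two [3]. Perturbation bounds for spectral gaps [1, 11] deteriorate with the Lipschitz constant of the log-likelihood, which is typically of order $\sqrt{k\Lambda}/\sigma$. For bounded $\Lambda$, both approaches need $\sigma^2$ to be nearly linear in $k$ in the worst case.

Much more is known when $F$ has special structure. Quadratic interactions admit spectral criteria [8, 15]. Recent work reaches the critical temperature of the Sherrington–Kirkpatrick model [7, 12, 14] and relates annealing to non-reconstruction on random regular graphs [21]. On such ensembles, specialized results are sharper than ours, which loses a logarithm. The strategy of combining annealing with a weak form of mixing appears in [13]. Information percolation [16] bounds statistical correlations under a condition quadratic in the signal strength, as ours is, but it requires a factor graph and does not supply a sampler. For inverse problems with generative priors [2], posterior sampling is intractable in general under cryptographic assumptions [10]. Corollary 4.3 gives a noise level above which no Lipschitz instance is hard.

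Our proof borrows three tools. Orthogonal expansion in the noise is standard in low-degree analysis [19]. Controlling a generator degree by degree is in the spirit of the graded sector condition [18]. The weighted energy estimate is Davies's method [5]. To our knowledge, the Poincaré inequality (15) and its use for posterior sampling are new.

Several limitations remain. Our guarantees average over label noise, so they do not cover the relaxed posterior of a label to which no noise was added. They concern inference, and do not say that a gradient method finds the global optimum. For brittle supervision, $\Lambda$ can be of order $k$, and we gain nothing. The lower bound uses the Gaussian relaxation and a model with exponential tails. We do not know whether the logarithm is needed for binary constraints or for Gaussian latent variables.

## A Proofs for Section 2

*Proof of Proposition 2.2.* The Efron–Stein inequality gives $\gamma=1/n$. If a move flips the set $S$ of constraints, then $|F(z')-F(z)|^2=4|S|\le4\Delta$. By Cauchy–Schwarz,

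$$\langle w,F(z')-F(z)\rangle^2\le4\Delta\sum_{j\in S}w_j^2 .$$

Each $j$ belongs to $S$ with probability at most $s/n$, which gives (4). □

## B Proofs for Section 3

### B.1 Effect of noise on learning

*Proof of Proposition 3.1.* Up to a constant, the loss is $\mathbb E_x[\mathrm{KL}(q^*\,\|\,q_\theta)]$. Both channels are injective on distributions: the binary channel is a tensor power of an invertible matrix, and the Gaussian characteristic function never vanishes. This proves the first claim.

By (3) and (4), $\operatorname{Cov}_p[F]\preceq(\Lambda/2)I$. The vector $\sigma\bar y$ has mean $\mathbb E_p[F]$ and covariance $\sigma^2I+\operatorname{Cov}_p[F]$. The Cramér–Rao inequality for this vector gives the second claim. □

### B.2 Polynomials in the label

Throughout the rest of this appendix, $z\sim p$, $z'\sim K(z,\cdot)$ and $y\sim q(\cdot\mid z)$. The pair $(z,z')$ is exchangeable. Set $a=u(z')-u(z)$ and $\delta=1/10$. The hypothesis $\sigma^2\ge100\Lambda\ell$ and (4) give

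$$\ell|a|^2\le\delta^2,\qquad \ell\;\mathbb E[aa^\top\mid z]\preceq\gamma\delta^2I.\tag{10}$$

Let $h_0=1,\ h_1(s)=s,\dots$ be the normalized Hermite polynomials. Let $\alpha$ range over $\{0,1\}^k$ in the binary case and over $\mathbb N^k$ in the Gaussian case. For each $z$, the functions

$$\chi_\alpha^z(y)=\prod_jh_{\alpha_j}(\bar y_j-u_j(z))$$

form an orthonormal basis of $L^2(q(\cdot\mid z))$. Let $\mathcal H$ be the space of coefficient vectors, with basis $(e_\alpha)$. Let $\mathcal H_\ell$ be the span of the $e_\alpha$ with $|\alpha|\le\ell$.

Define commuting operators $\partial_je_\alpha=\sqrt{\alpha_j}\,e_{\alpha-1_j}$, where $1_j$ is the $j$th unit vector. Since $h_i'=\sqrt i\,h_{i-1}$, Taylor's formula shows that

$$\text{a polynomial with coefficients }\xi\text{ at }z\text{ has coefficients }e^{a\cdot\partial}\xi\text{ at }z'.\tag{11}$$

We also have $\sum_j\|\partial_j\xi\|^2=\sum_\alpha|\alpha|\xi_\alpha^2\le\ell\|\xi\|^2$ on $\mathcal H_\ell$.

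**Lemma B.1.** *For $\xi\in\mathcal H_\ell$ and $s\in\mathbb R$,*

$$\|e^{sa\cdot\partial}\xi\|\le e^{|s|\delta}\|\xi\|,\qquad\|e^{2a\cdot\partial^*}\xi\|\le1.4\,\|\xi\|.\tag{12}$$

*For $\psi:\mathcal Z\to\mathcal H_\ell$ and $s,s'\in[-2,2]$,*

$$\mathbb E\big\|(e^{sa\cdot\partial}-e^{s'a\cdot\partial})\psi(z')\big\|^2\le(s-s')^2e^{4\delta}\delta^2\gamma\;\mathbb E\|\psi(z)\|^2.\tag{13}$$

*Proof.* By Cauchy–Schwarz, $a\cdot\partial$ has norm at most $|a|\sqrt i$ on $\mathcal H_i$. This proves the first bound. It also shows that the adjoint $a\cdot\partial^*$ maps $\mathcal H_{i-1}$ to $\mathcal H_i$ with norm at most $|a|\sqrt i$. Since $\ell+i\le2\ell i$, the norm of $e^{2a\cdot\partial^*}$ on $\mathcal H_\ell$ is at most

$$\sum_{r\ge0}\frac{(2|a|)^r\sqrt{(\ell+1)\cdots(\ell+r)}}{r!}\le\sum_{r\ge0}(2\sqrt2\,\delta)^r\le1.4.$$

For (13), write the difference as $\int_{s'}^se^{ra\cdot\partial}\,dr\,(a\cdot\partial)$. The integral has norm at most $|s-s'|e^{2\delta}$. By exchangeability, the second bound in (10) also holds conditionally on $z'$. Hence

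$$\mathbb E\big[\|a\cdot\partial\,\psi(z')\|^2\mid z'\big]\le\frac{\gamma\delta^2}{\ell}\sum_j\|\partial_j\psi(z')\|^2\le\gamma\delta^2\|\psi(z')\|^2.\qquad□$$

### B.3 Effect of noise on mixing

*Proof of Theorem 3.2.* For a function $\Phi(z,y)$, let $\hat\Phi(z)\in\mathcal H$ be the coefficients of $\Phi(z,\cdot)$ at $z$. Norms of functions are taken under the joint law of $(z,y)$, so that $\|\Phi\|^2=\mathbb E\|\hat\Phi(z)\|^2$.

Let $V$ be the finite-dimensional space of functions with $\hat\Phi(z)\in\mathcal H_\ell$ for all $z$. Let $\Pi$ be the orthogonal projection onto $V$. Let $V_0\subseteq V$ consist of the polynomials in $y$, of degree at most $\ell$, that do not depend on $z$.

The chain of Section 3.2 jumps at rate $K(z,z')\min\{2,2R,(1+R)/2\}$. Write $P_t^y=e^{-t\tilde{\mathcal L}}$. We first study the operator obtained by removing the clipping:

$$\mathcal L\Phi(z,y)=\sum_{z'}K(z,z')\frac{1+R}2\big(\Phi(z,y)-\Phi(z',y)\big).$$

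For $\Phi\in V$, it follows from (11) that $\Phi(z',\cdot)-\Phi(z,\cdot)$ has the following coefficients at $z$:

$$\mathsf d\Phi\stackrel{\rm def}{=}e^{-a\cdot\partial}\hat\Phi(z')-\hat\Phi(z).$$

The weight $p(z)K(z,z')(q(y\mid z)+q(y\mid z'))/2$ is symmetric in $z$ and $z'$. Therefore, for $\Phi,\Psi\in V$,

$$\langle\Psi,\mathcal L\Phi\rangle=\tfrac12\,\mathbb E\langle\mathsf d\Psi,\mathsf d\Phi\rangle.\tag{14}$$

**Step 1: a spectral gap at low degree.** We claim that

$$\langle\Phi,\mathcal L\Phi\rangle\ge\frac\gamma2\,\min_{\varphi\in V_0}\|\Phi-\varphi\|^2\qquad\text{for all }\Phi\in V.\tag{15}$$

Fix $z_0$, and identify $V_0$ with $\mathcal H_\ell$ through the coefficients at $z_0$. The map $\varphi\mapsto\mathbb E[\hat\varphi(z)]$ is then $\mathbb E[e^{(u(z)-u(z_0))\cdot\partial}]$. This is the identity plus an operator that lowers degree, so it is invertible.

We can therefore choose $\varphi\in V_0$ such that $\Psi=\Phi-\varphi$ has $\mathbb E[\hat\Psi(z)]=0$. Since $\mathsf d\varphi=0$, we have

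$$\begin{aligned}
(\mathbb E\|\mathsf d\Phi\|^2)^{1/2}&\ge\big(\mathbb E\|\hat\Psi(z')-\hat\Psi(z)\|^2\big)^{1/2}-\big(\mathbb E\|(e^{-a\cdot\partial}-1)\hat\Psi(z')\|^2\big)^{1/2}\\
&\stackrel{(a)}\ge(\sqrt2-e^{2\delta}\delta)\sqrt\gamma\,\|\Psi\|\;\ge\;\sqrt\gamma\,\|\Psi\|.
\end{aligned}$$

In (a) we applied (3) to each coordinate of $\hat\Psi$, and (13) to the second term. Together with (14), this proves (15).

Now let $\Phi_s=\exp(-s\Pi\mathcal L\Pi)G\in V$. The operator $\Pi\mathcal L\Pi$ is self-adjoint and vanishes on $V_0$. By (15), it is at least $\gamma/2$ on the orthogonal complement of $V_0$ in $V$. If $\varphi$ now denotes the orthogonal projection of $G$ onto $V_0$, then

$$\|\Phi_s\|\le1,\qquad\|\Phi_t-\varphi\|\le e^{-\gamma t/2}=e^{-\ell/2}.\tag{16}$$

**Step 2: the degree grows slowly.** Let $W$ multiply the coefficient of index $\alpha$ by $2^{|\alpha|}$. Then

$$W^{-1}\partial_jW=2\partial_j,\qquad W\partial_jW^{-1}=\partial_j/2,\qquad W\partial_j^*W^{-1}=2\partial_j^* .$$

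Put $\psi=W\hat\Phi_s$, and define

$$\begin{aligned}
A_+&=W^{-1}\mathsf d(W^2\Phi_s)=e^{-2a\cdot\partial}\psi(z')-\psi(z),\\
A_-&=W\,\mathsf d\Phi_s=e^{-a\cdot\partial/2}\psi(z')-\psi(z).
\end{aligned}$$

Since $W^2\Phi_s\in V$, we have

$$\begin{aligned}
\frac d{ds}\|W\Phi_s\|^2&=-2\langle W^2\Phi_s,\mathcal L\Phi_s\rangle\stackrel{(b)}=-\mathbb E\langle A_+,A_-\rangle\\
&\stackrel{(c)}\le\tfrac14\,\mathbb E\|A_+-A_-\|^2\stackrel{(d)}\le\delta^2\gamma\,\|W\Phi_s\|^2.
\end{aligned}$$

Step (b) is (14), step (c) is the polarization identity, and step (d) is (13) with $\frac9{16}e^{4\delta}<1$. The function $G$ has degree zero, so $WG=G$. Consequently

$$\|W\Phi_s\|\le e^{\ell/200}\qquad(0\le s\le t).\tag{17}$$

**Step 3: little mass leaves $V$.** Multiplication by $R$ converts an expectation under $q(\cdot\mid z)$ into one under $q(\cdot\mid z')$. Thus, if a polynomial has coefficients $\xi$ at $z$, then (11) shows that its product with $R$ has $\alpha$-coefficient $\langle e^{a\cdot\partial}\xi,e^{a\cdot\partial}e_\alpha\rangle$. In other words, multiplication by $R$ acts as $e^{a\cdot\partial^*}e^{a\cdot\partial}$.

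It follows that the coefficients of $(I-\Pi)\mathcal L\Phi_s$ at $z$ are the part of degree greater than $\ell$ of

$$-\tfrac12\,\mathbb E\big[e^{a\cdot\partial^*}e^{a\cdot\partial}\,\mathsf d\Phi_s\mid z\big].$$

Inserting the weight $W$ and applying Jensen's inequality, we obtain

$$\begin{aligned}
\|(I-\Pi)\mathcal L\Phi_s\|&\le2^{-\ell-1}\big(\mathbb E\|e^{2a\cdot\partial^*}e^{a\cdot\partial/2}A_-\|^2\big)^{1/2}\\
&\stackrel{(e)}\le2^{-\ell-1}\cdot1.4\,e^{\delta/2}(1+e^{\delta/2})\,\|W\Phi_s\|\stackrel{(f)}\le2e^{-\ell/2},
\end{aligned}\tag{18}$$

where (e) uses (12) and (f) uses (17).

**Step 4: clipping is rare.** For $|r|\ge1$, we have $\mathbb E[R^r\mid z,z']\le\exp(r^2|a|^2)$. In the Gaussian case the moment equals $\exp(r(r-1)|a|^2/2)$. In the binary case, $\log R$ is a sum of $N$ independent terms $\pm\beta$, where $N\beta^2\le|a|^2$. Each term has mean at most $\beta^2/2$ in absolute value, so Hoeffding's lemma gives the bound.

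The rates of $\mathcal L$ and $\tilde{\mathcal L}$ agree outside the event $B=\{R\notin[1/3,3]\}$. We have

$$\mathbb E\Big[\Big(\frac{1+R}2\Big)^2\mathbb I_B\Big]\le3^{-\ell}\,\mathbb E[R^{\ell+2}+R^{-\ell}]\le2\cdot3^{-\ell}e^{9\delta^2\ell}\le2e^{-\ell}.$$

Also, $(\mathbb E\|\mathsf d\Phi_s\|^2)^{1/2}\le(1+e^\delta)\|\Phi_s\|\le3$. Cauchy–Schwarz therefore gives

$$\|(\mathcal L-\tilde{\mathcal L})\Phi_s\|_1\le5e^{-\ell/2}.\tag{19}$$

**Step 5: conclusion.** For each $y$,

$$\frac d{ds}P^y_{t-s}\Phi_s=P^y_{t-s}(\tilde{\mathcal L}-\Pi\mathcal L)\Phi_s,$$

and $P^y_{t-s}$ is a contraction on $L^1(\mu_y)$. Integrating and using (18) and (19) gives $\|\Phi_t-P_t^yG\|_1\le7te^{-\ell/2}$. By (16) and $t\ge1$,

$$\|P_t^yG-\varphi\|_1\le8te^{-\ell/2}.$$

Finally, $\mathbb E[P_t^yG\mid y]=\mathbb E[G\mid y]$, and $\varphi$ depends only on $y$. Jensen's inequality thus gives the same bound for $\|\mathbb E[G\mid y]-\varphi\|_1$. Adding the two bounds proves (7). □

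**Note:** The last step also shows that every bounded posterior mean is within $8te^{-\ell/2}$, in $L^1$, of a polynomial of degree at most $\ell$ in the label.

## C Proofs for Section 4

### C.1 The annealed sampler

*Proof of Theorem 4.1.* Let $\mu_j$ be the posterior given $y_{1:j}$, with $\mu_0=p$. Write $P_j=P_t^{y_{1:j}}$ and $\rho_j=d\mu_{j-1}/d\mu_j$. Markov kernels contract total variation, and $P_j$ is reversible for $\mu_j$. Hence

$$\mathrm{TV}(\hat\mu_y,\mu_y)\le\sum_{j=1}^k\mathrm{TV}(\mu_{j-1}P_j,\mu_j)=\frac12\sum_{j=1}^k\mathbb E_{\mu_j}\big|P_j\rho_j-\mathbb E_{\mu_j}[\rho_j]\big|.\tag{20}$$

First take $y\sim q_\theta$. Deleting coordinates of $F$ does not increase its sensitivity, so Theorem 3.2 applies at every stage. Let $\eta=16te^{-\ell/2}$. We show that each term of (20) has expectation $O(\sqrt\eta)$.

*Binary case.* We may assume that $F$ is not constant. Then $\Lambda\ge4$, and so $\vartheta=\tanh(\beta/2)\le1/\sigma\le1/20$. We have

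$$\rho_j=\frac{(1+\vartheta y_j\mathbb E_{\mu_{j-1}}[F_j])\,(1-\vartheta y_jF_j(z))}{1-\vartheta^2}.$$

For fixed $y$, this is an affine function of $F_j(z)$ with slope at most $1$ in absolute value. Applying Theorem 3.2 to $G=F_j$ bounds the expected total variation at stage $j$ by $\min\{1,\eta\}\le\sqrt\eta$.

*Gaussian case.* Here $\rho_j=b(y)\exp(-\bar y_ju_j+u_j^2/2)$, where $b(y)\le e^{|\bar y_j|}$ because $|u_j|\le1$. Define

$$G_r=u_j^r\,e^{(u_j^2-1)/2}\in[-1,1],\qquad E_r=|P_jG_r-\mathbb E_{\mu_j}[G_r]|\le2 .$$

Expanding the exponential and using $|\bar y_j|^r/r!\le2^{-r}e^{2|\bar y_j|}$ gives

$$\big|P_j\rho_j-\mathbb E_{\mu_j}[\rho_j]\big|\le\sqrt e\;e^{3|\bar y_j|}\sum_{r\ge0}2^{-r}E_r .$$

Theorem 3.2 gives $\mathbb E[E_r^2]\le2\eta$, and $\mathbb E[e^{6|\bar y_j|}]$ is bounded by a universal constant. Cauchy–Schwarz completes this case.

We now change measure. By (2), Cauchy–Schwarz and $\mathrm{TV}^2\le\mathrm{TV}$,

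$$\big(\mathbb E_{q^*}[\mathrm{TV}(\hat\mu_y,\mu_y)]\big)^2\le e^{\mathcal D}\,\mathbb E_{q_\theta}[\mathrm{TV}(\hat\mu_y,\mu_y)]=O\Big(k\sqrt{\ell/\gamma}\;e^{\mathcal D-\ell/4}\Big).$$

Under (8), with $C$ large enough, this is at most $\epsilon^2$. □

*Proof of Corollary 4.2.* Let $a=(y^*-F(z))/\sigma$. The second moment of $q^*/q(\cdot\mid z)$ under $q(\cdot\mid z)$ equals $e^{|a|^2}$ in the Gaussian case. In the binary case it equals $\prod_j(1+a_j^2)\le e^{|a|^2}$.

The set $S=\{z:|F(z)-y^*|^2\le m\}$ has probability at least $1/2$, so $q_\theta\ge\frac12\mathbb E[q(\cdot\mid z)\mid z\in S]$. By convexity of $s\mapsto1/s$, it follows that $\mathcal D\le m/\sigma^2+\log2$.

Take $\ell$ to be a large constant multiple of $m/\sigma^2+\log(2k/\gamma\epsilon)$, rounded up. Then (9), with its constant large enough, implies (8). □

### C.2 Lipschitz inverse problems

*Proof of Corollary 4.3.* Rescale so that $\sigma=1$ and $L\le1$, and translate so that $F(0)=0$. Let $\epsilon'$ be a small constant multiple of $\epsilon$. Set

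$$r=\epsilon'/\sqrt n,\qquad N=\lceil n/r^2\rceil,\qquad\bar F(z)=\mathbb E[F(z+r\xi)],\quad\xi\sim N(0,I_n).$$

Then $\bar F$ is $L$-Lipschitz and $|\bar F-F|\le\epsilon'$. Gaussian integration by parts gives $|\partial_{z_i}^2\langle w,\bar F\rangle|\le L/r$ for every unit vector $w$.

**Discretization.** Replace each $z_i$ by $N^{-1/2}$ times a sum of $N$ fair signs. Let $K$ resample a random sign, so that $\gamma=1/(nN)$. A move changes $\bar F$ by at most $2L/\sqrt N$. By Taylor's formula,

$$\frac1\gamma\sum_{z'}K(z,z')\langle w,\bar F(z')-\bar F(z)\rangle^2\le\frac N2\sum_{i=1}^n\Big(\frac{2|\partial_{z_i}\langle w,\bar F\rangle|}{\sqrt N}+\frac{2L}{rN}\Big)^2\le8L^2.$$

Thus $\Lambda\le8L^2$.

**Splitting.** On this grid, $|\bar F_j|\le B=2\sqrt{nN}$. Replace each coordinate by $M=\lceil B^2\rceil$ copies of $\bar F_j/\sqrt M$. To generate their labels from $y_j$, take $(y_j/\sqrt M)\mathbf 1$ and add a standard Gaussian vector in the subspace orthogonal to $\mathbf 1$. This changes neither the posterior nor $\Lambda$. Theorem 4.1 now applies to the discrete model with $\mathcal D=0$ and $\ell=O(\log(2nk/\epsilon))$, and gives error $\epsilon'$.

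**Returning to Gaussian latent variables.** Add independent uniform noise on $[-N^{-1/2},N^{-1/2}]$ to each coordinate of the output. By the local limit theorem, a normalized binomial smoothed in this way is within $O(N^{-1/2})$ of a standard Gaussian in total variation. The smoothing moves $F$ by at most $\sqrt{n/N}\le\epsilon'$.

The joint law of the smoothed $z$ and $y$ in the discrete model is therefore within $O(\epsilon')$ of the true joint law. Running the sampler on the true $y$ thus has expected error $O(\epsilon')$.

**Evaluating $\bar F$.** For each acceptance decision, estimate the two values of $\bar F$ by fresh averages of $T$ evaluations of $F$. Each estimate has mean squared error at most $1/T$. The acceptance probability (6) is $1$-Lipschitz in $\log R$. The expected label norm, the range of $\bar F$ and the expected number of proposals are all polynomially bounded. A polynomial $T$ therefore lets us couple this run to the exact run, with failure probability at most $\epsilon'$. □

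### C.3 Necessity of the constraint

*Proof of Theorem 4.4.* Let $\lambda=H/\sigma$ and $M=\lfloor e^{\lambda^2/64}\rfloor$. We have $\lambda^2\ge H/c$. Take $n=2^H$ in the first setting and $n=1$ in the second.

**The model.** The latent variable consists of $n$ independent blocks. Each block is a point of a tree formed by a root $o$ and $M$ paths of length $H$ leaving it. Write $(s,r)$ for the point at depth $r$ on path $s$. The depth has probability $\omega_r\propto2^{-r}$ for $0\le r\le H$, and the path is uniform.

The kernel chooses a random block. It moves toward the root with probability $2/3$ and away from it with probability $1/3$, holding when a move is impossible. From the root it chooses a uniform path. This kernel is reversible.

To bound its gap, let $h$ be a function on one block, with increments $\Delta_{s,i}$ along path $s$. Let $b=(1-2^{-1/2})^{-1}$. By Cauchy–Schwarz,

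$$\mathbb E[(h-h(o))^2]\le\sum_r\omega_r\,b\,2^{r/2}\sum_{i\le r}2^{-i/2}\,\mathbb E_s[\Delta_{s,i}^2]\le b^2\sum_i\omega_i\,\mathbb E_s[\Delta_{s,i}^2].$$

The left side of (3) for one block equals $\frac23\sum_i\omega_i\mathbb E_s[\Delta_{s,i}^2]$. One block therefore has gap at least $2/(3b^2)>1/18$, and we may take $\gamma=1/(18n)$.

**The supervision.** Choose independent uniform vectors $w_{i,s}\in\{\pm1/H\}^{H^2}$, which have unit length. Block $i$ outputs $r\,w_{i,s}$ at $(s,r)$, and zero at the root. A move changes one block of $F$ by a vector of length at most one. Hence $\Lambda\le18$, and clearly $|F_j|\le1$.

In the first setting, draw the label from the model. In the second, generate it from the point of depth $H$ on a uniformly random path. In both cases let $s_i$ be the true path of block $i$, chosen uniformly if that block is at the root.

**The algorithm cannot find a true path.** Suppose that the algorithm makes $Q\le e^{c\lambda^2}$ evaluations, and count its output as one more. Consider the run in which each $w_{i,s_i}$ is replaced by an independent copy in the answers to its queries, with $y$ left unchanged. This run is independent of the indices $s_i$. It agrees with the real run until some true path is queried. The algorithm therefore touches a true path with probability at most $n(Q+1)/M$.

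Let $\mathcal G$ be the event that $\langle\bar y_i,w_{i,s}\rangle<\lambda/2$ for all $i$ and all $s\ne s_i$. The noise contributes at least $\lambda/4$ to a given inner product with probability at most $e^{-\lambda^2/32}$. By Hoeffding's inequality, the signal does so with probability at most $e^{-H^2/32}\le e^{-\lambda^2/32}$. Thus $\mathbb P[\neg\mathcal G]\le2n/M$. For small enough $c$, we have $n(Q+3)/M\le1/12$.

**First setting.** Consider the event that some block of $z$ lies on a path $s$ with $\langle\bar y_i,w_{i,s}\rangle\ge\lambda/2$. Since $\omega_H\ge1/(2n)$, its probability under the true joint law is at least

$$(1-e^{-1/2})(1-e^{-\lambda^2/8})\ge1/3 .$$

For the algorithm's output, its probability is at most $1/12$. The expected total variation error is therefore at least $1/4$.

**Second setting.** The root has probability at least $1/2$, so the argument for Corollary 4.2 gives $\mathcal D\le\lambda^2+\log2$.

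On $\mathcal G$, every point off the true path has likelihood at most $e^{\lambda^2/8}$ times that of the root. With probability at least $1-e^{-\lambda^2/32}$, the true point has likelihood at least $e^{\lambda^2/4}$ times that of the root. Its prior mass is at least $2^{-H-1}/M$. On these events, the posterior mass off the true path is at most $2^{H+1}Me^{-\lambda^2/8}$.

For small enough $c$, the expected posterior mass of the true path is thus at least $1/2$. The algorithm returns a point on that path with probability at most $1/12$, so its expected error again exceeds $1/4$.

In both settings the bound holds on average over the random instance, and hence for some fixed instance. □
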